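\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Cset}{\mathbb{C}}

\begin{document}

\title{On the critical time of vector moment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider moment problems generated by exponentials $\e^{\ii\lambda_kt}v_k$, with unit vectors $v_k$ and frequencies of finite upper uniform density in a horizontal strip. The critical time of solvability is found whenever it is finite. It equals $2\pi$ times the upper density of the controllability indices of finite sections, each index being maximized over small perturbations of the vectors. This is a vector form of the Beurling--Kahane theorem, and no periodic or asymptotic structure is assumed. The same formula gives the minimal time of every exactly observable conservative system with an admissible output. For real separated frequencies we also obtain a formula for frames and a sharp bound of Ingham type in terms of the angles between consecutive vectors.
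\end{abstract}

\maketitle

\section{Introduction}
The time needed to steer a linear system between arbitrary states is one of its basic characteristics. For a finite dimensional system in discrete time it is an integer, the first controllability index. For hyperbolic equations and neutral type systems it is a real number, and an expansion in eigenvectors reduces its computation to a moment problem. With one input the answer is given by the eigenvalues. With several inputs it depends on the eigenvectors too.

We study the moment problem
\begin{equation}\label{mp}
s_k=\int_0^T\big\langle u(t),\e^{\ii\lambda_kt}v_k\big\rangle\,\dd t,\qquad u\in L_2(0,T;\Cset^r).
\end{equation}
Throughout, the $v_k\in\Cset^r$ are unit vectors, $\sup_k|\im\lambda_k|<\infty$, and the number of $k$ with $\re\lambda_k$ in a unit interval is uniformly bounded. The \emph{critical time} $T_0$ is the infimum of those $T$ for which \eqref{mp} is solvable for every $\{s_k\}\in\ell_2$. It is finite if the frequencies are separated, that is, $\inf_{k\ne l}|\lambda_k-\lambda_l|>0$ (see \cite{AI}).

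Suppose that the frequencies are real and separated, with upper uniform density $D^+$. For $r=1$ the theorem of Beurling and Kahane \cite{Be,Ka}, which sharpens that of Ingham \cite{In}, gives $T_0=2\pi D^+$. For general $r$, Barhoumi, Komornik and Mehrenberger \cite{BKM} proved that
\begin{equation}\label{bkm}
2\pi D^+/r\le T_0\le2\pi D^+
\end{equation}
and that every intermediate value occurs. The general theory of \cite{AI} treats a fixed $T$ through matrix functions built from the whole family, and does not express $T_0$ as a density.

Exact values are known for asymptotically periodic data. Rabah and Sklyar \cite{RS} (see also \cite{RSB}) showed that the critical time of an exactly controllable neutral type system with unit delay is the first controllability index of the pair formed by its neutral and input matrices. Sklyar, Rabah and Sklyar \cite{SRS} then constructed neutral type systems with prescribed spectral data, in order to transfer this result to vector moment problems; see also \cite{SRS2}. This method requires the data to be quadratically close to finitely many arithmetic progressions with a common difference, each carrying one vector.

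Here we answer the general question behind that programme:\\[1.5ex]
\textit{How is the critical time of \eqref{mp} expressed through $\{\lambda_k\}$ and $\{v_k\}$ when the data have no periodic structure, and is it still governed by a controllability index?}\\[1.5ex]
Assume $T_0<\infty$. Take the finite dimensional system formed by the frequencies in a window $I$ of length $R$, and maximize its index over perturbations of the vectors of size $1/R$. We prove that the supremum of these indices over all windows is $T_0R/2\pi+o(R)$. For distinct frequencies this reads
\begin{equation}\label{main}
T_0=2\pi\lim_{R\to\infty}\ \sup_{|I|=R}\frac{N(I)-d(I)}{R}.
\end{equation}
Here $N(I)$ counts the frequencies in $I$, and $d(I)$ is the least degree of a nonzero vector polynomial whose value at each of them is parallel to the corresponding $v_k$ up to the relative error $1/R$. For $r=1$ we have $d(I)=0$, and \eqref{main} is the formula of Beurling and Kahane. For $r>1$ the formula becomes false if no error is allowed.

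The result is proved for a class of systems which allows Jordan blocks and infinitely many inputs, and which contains all conservative systems with an admissible output (Theorem~\ref{T1}). For the latter, the frequency tests of \cite{BZ,Mi,RTTT} decide whether $T_0$ is finite and give upper bounds for it. Our formula gives its value.

For real separated frequencies we also find the critical time for the frame property (Theorem~\ref{T3}), and we deduce explicit conditions. For example, if $\lambda_{k+1}-\lambda_k\ge\gamma>0$ and the lines spanned by $v_k$ and $v_{k+1}$ always make an angle at least $\theta$, then
$$
T_0\le 2(\pi-\theta)/\gamma .
$$
This is sharp for every $\theta\in[0,\pi/2]$, and $\theta=0$ gives Ingham's bound.

\section{Operator form of the moment problem}
Let $U$ and $X_j$, $j\in\Zset$, be complex Hilbert spaces of any dimensions, and let $X=\bigoplus_jX_j$. We consider operators $A_j:X_j\to X_j$ and $C_j:X_j\to U$ such that, for some $M\ge1$,
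\begin{equation}\label{hyp}
\|A_j-j\|\le M,\qquad\|C_j\|\le M,\qquad j\in\Zset .
\end{equation}
Let $X^0$ be the set of $x=(x_j)$ with finitely many nonzero components. For $x\in X^0$ put
$$
Ax=(A_jx_j),\qquad Cx=\sum_jC_jx_j,\qquad y_x(t)=C\e^{\ii tA}x .
$$
The system is \emph{exactly observable in time} $T$ if, for some $\gamma>0$,
\begin{equation}\label{obs}
\|y_x\|_{L_2(0,T)}\ge\gamma\|x\|,\qquad x\in X^0 .
\end{equation}
This is dual to exact controllability of the adjoint system. We denote the infimum of such $T$ by $T_0$. Since $\|\e^{\ii tA}\|\le\e^{M|t|}$, the interval $(0,T)$ may be replaced by any interval of the same length, with another $\gamma$.

For problem \eqref{mp} take $X=\ell_2$ with its standard basis $\{e_k\}$, put $Ae_k=\lambda_ke_k$ and $Ce_k=v_k$, and let $X_j$ be spanned by the $e_k$ with $j\le\re\lambda_k<j+1$. The map $u\mapsto\{s_k\}$ is adjoint to $x\mapsto y_x$. So it is onto if and only if \eqref{obs} holds, and the two definitions of $T_0$ agree.

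A conservative system is given by a self-adjoint operator $A$. In this case let $X_j$ be the spectral subspace of $[j,j+1)$. An admissible output operator satisfies $\sup_j\|C(j+\ii-A)^{-1}\|<\infty$, and \eqref{hyp} follows.

Put $H=M+1$ and $\Pi=\{z:|\im z|\le H\}$. For an entire function $f$, Cauchy's formula gives
\begin{equation}\label{calc}
\|f(A_j)\|\le H\max_{|z-j|\le H}|f(z)| .
\end{equation}
The letter $K$ denotes positive constants which may depend on the system and on the parameters fixed at the beginning of a proof. We write $PW_a$ for the space of entire functions of exponential type at most $a$ which are square integrable on $\Rset$.

\begin{lemma}\label{stab}
For each $a>0$ we have $\|y_x\|_{L_2(-a,a)}\le K\|x\|$. If every $A_j$ and $C_j$ is changed by at most $\eps\le1$ in norm, then $y_x$ changes by at most $K\eps\|x\|$ in $L_2(-a,a)$.
\end{lemma}
\begin{proof}
Write
$$
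y_x(t)=\sum_{n\ge0}\frac{(\ii t)^n}{n!}\sum_j\e^{\ii jt}C_j(A_j-j)^nx_j
$$
and apply Parseval's identity to the inner sums. The operator $C_j(A_j-j)^n$ has norm at most $M^{n+1}$, and it changes by at most $(n+1)H^n\eps$.
\end{proof}

A \emph{window} $I$ is a finite set of consecutive integers, and $|I|$ is their number. Put $X_I=\bigoplus_{j\in I}X_j$ and $A_I=A|_{X_I}$. For $C':X_I\to U$, the \emph{index} of $(A_I,C')$ is
$$
\nu(A_I,C')=\inf\Big\{m\ge0:\ \bigcap_{0\le l<m}\ker C'A_I^l=\{0\}\Big\}.
$$
In finite dimension this is the first controllability index of $(A_I^*,C'^*)$. Writing $C'_j=C'|_{X_j}$, we define
$$
\kappa(R,\eps)=\sup\big\{\nu(A_I,C'):\ |I|=R,\ \ \|C'_j-C_j\|\le\eps\ \text{ for all }j\in I\big\}.
$$
In the next two sections we compare $\kappa(R,\eps)$ with $T_0R/2\pi$.

\section{An upper estimate of the indices}
Both estimates use a cut-off function of small exponential type.

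\begin{lemma}\label{cut}
Let $\delta>0$ and $0<\alpha<\beta$. There is $c>0$ such that for every large $R$ one can find $\chi\in PW_\delta$ which satisfies, for $z\in\Pi$, the inequality $|\chi(z)|\le R^2$ and
$$
\begin{array}{ll}
|\chi(z)-1|\le\e^{-cR}&\text{if }|\re z|\le\alpha R,\\[.5ex]
|\chi(z)|\le\e^{-cR}|\re z|^{-2}\quad&\text{if }|\re z|\ge\beta R.
\end{array}
$$
\end{lemma}
\begin{proof}
Put $L=(\alpha+\beta)R/2$ and $\sigma=(\beta-\alpha)R/2$. Let $n$ be the largest even integer not exceeding $\delta\sigma/\e$, and set
$$
k(z)=k_0\Big(\frac{\sin(\delta z/n)}{\delta z/n}\Big)^n,\qquad\chi(z)=\int_{-L}^Lk(z-s)\,\dd s,
$$
where $k_0$ is chosen so that $\int_\Rset k=1$. The integral of $k$ over every horizontal line is then $1$. Since $k\ge k_0/2$ on $[-1/\delta,1/\delta]$, we have $k_0\le\delta$. Hence
$$
|k(z)|\le\delta\e^{\delta H}\min\big\{1,\ \e^{-n}(\sigma/|\re z|)^n\big\},\qquad z\in\Pi .
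$$
Integration gives $|\chi|\le KR$ in $\Pi$. It also gives $|\chi-1|\le KR\e^{-n}$ for $|\re z|\le L-\sigma$, and $|\chi|\le KR^3\e^{-n}|\re z|^{-2}$ for $|\re z|\ge L+\sigma$. Thus any positive $c<\delta(\beta-\alpha)/(2\e)$ is suitable.
\end{proof}

Polynomials are related to functions of exponential type by the following observation. Let $S(z)=\sin(bz)/(bz)$, and let $z_1,\dots,z_m$ be distinct points of a progression with difference $\pi/b$. By partial fractions,
\begin{equation}\label{span}
\operatorname{span}\{S(z-z_p)\}_{p=1}^m=\{hP:\ \deg P<m\},\qquad h(z)=\frac{\sin b(z-z_1)}{\prod_{p=1}^m(z-z_p)} .
\end{equation}

\begin{proposition}\label{upper}
For every $T>T_0$ there is $\eps>0$ such that $\kappa(R,\eps)\le TR/2\pi$ for all large $R$.
\end{proposition}
\begin{proof}
Choose $a,b,\alpha,\beta$ with $T_0<2a<2b$, $1/2<\alpha<\beta$ and $4b\beta<T$. By Lemma~\ref{stab} there are $\eps\in(0,1]$ and $\gamma>0$ such that
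\begin{equation}\label{obs2}
\|C'\e^{\ii tA}x\|_{L_2(-a,a)}\ge\gamma\|x\|,\qquad x\in X_I,
\end{equation}
for all $I$ and $C'$ occurring in the definition of $\kappa(R,\eps)$.

Let $z_1,\dots,z_m$ be the points of $(\pi/b)\Zset$ in $(-\beta R,\beta R)$. For large $R$ we have $m\le TR/2\pi$. Suppose that $w\in X_I$ and $C'A^lw=0$ for $0\le l<m$. We must show that $w=0$.

Let $\xi$ be the midpoint of $I$. For large $R$ the discs $|z-(j-\xi)|\le H$, $j\in I$, lie in the rectangle $\Omega=\{z\in\Pi:|\re z|\le\alpha R\}$. The function $h$ of \eqref{span} has no zeros in $\Omega$, so we may put $x=h(A_I-\xi)^{-1}w$. Then $C'f(A-\xi)x=0$ for every $f$ in the space \eqref{span}.

Take $\chi$ from Lemma~\ref{cut} with $\delta=b-a$. For $|t|\le a$ the function $\e^{\ii tz}\chi(z)$ belongs to $PW_b$, and the sampling formula gives
$$
\e^{\ii tz}\chi(z)=\sum_{s\in(\pi/b)\Zset}\e^{\ii ts}\chi(s)S(z-s).
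$$
Let $f_t$ be the part of this sum with $|s|<\beta R$. It belongs to \eqref{span}, and by Lemma~\ref{cut} we have $|\e^{\ii tz}-f_t(z)|\le K\e^{-cR}$ in $\Omega$. Since $\|C'\|\le H\sqrt R$, inequality \eqref{calc} gives
$$
\|C'\e^{\ii tA}x\|\le K\sqrt R\,\e^{-cR}\|x\|,\qquad|t|\le a .
$$
The constant does not depend on $I$ or $C'$. For large $R$ this and \eqref{obs2} force $x=0$, so $w=0$.
\end{proof}

\section{A lower estimate of the indices}
In this section $0<T_0<\infty$. A \emph{chain} is an $m$-dimensional subspace of the form
$$
W=\operatorname{span}\{w,Aw,\dots,A^{m-1}w\},\qquad w\in X^0 .
$$
Let $W\subset X_I$ be a chain and let $P_W$ be the orthogonal projector onto it. The operator $C'=C(1-P_W)$ on $X_I$ vanishes on $W$. Therefore
\begin{equation}\label{chain}
\|C|_W\|\le\eps\quad\text{implies}\quad\kappa(|I|,\eps)\ge\dim W .
\end{equation}

We construct such chains in three steps. First we find states with a small output which are concentrated near one frequency. From them we obtain chains in very long windows. Finally we cut out of such a chain a piece which fits into a window of prescribed length.

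\begin{lemma}\label{loc}
Let $0<2a<T_0$. There is $K$ such that for every $\eta>0$ one can find $\xi\in\Zset$ and $x\in X^0$ with
$$
\|x\|=1,\qquad\|x_j\|\le K(1+|j-\xi|)^{-2},\qquad\|y_x\|_{L_2(-a,a)}\le K\eta .
$$
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $2(a+\delta)<T_0$ and $\e^{\delta M}\le3/2$. Let $\omega\ge0$ be a smooth function with support in $(-\delta,\delta)$ and integral $1$, and put $\varphi(z)=\int\omega(s)\e^{\ii sz}\dd s$. Then $\|\varphi(A_j-j)-1\|\le1/2$, and $|\varphi(z)|\le K(1+|z|)^{-3}$ in $\Pi$.

There is a unit vector $u\in X^0$ with $\|y_u\|_{L_2(-a-\delta,a+\delta)}\le\eta$. For $\xi\in\Zset$ put $u^\xi=\varphi(A-\xi)u$. The properties of $\varphi$ and \eqref{calc} give
$$
\sum_\xi\|u^\xi\|^2\ge\frac14,\qquad\sum_\xi\sum_j(1+|j-\xi|)^4\|u^\xi_j\|^2\le K .
$$
Moreover $y_{u^\xi}(t)=\int\omega(s)\e^{-\ii\xi s}y_u(t+s)\,\dd s$, so Parseval's identity gives
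$$
\sum_\xi\|y_{u^\xi}\|^2_{L_2(-a,a)}\le K\eta^2 .
$$
Hence there is $\xi$ for which $u^\xi\ne0$ and
$$
\sum_j(1+|j-\xi|)^4\|u^\xi_j\|^2+\eta^{-2}\|y_{u^\xi}\|^2_{L_2(-a,a)}\le K\|u^\xi\|^2 .
$$
Take $x=u^\xi/\|u^\xi\|$.
\end{proof}

For such $x$ and $f\in PW_a$, the vector $Cf(A)x$ is small. The difficulty is that $f(A)x$ might be equally small. We exclude this by means of a logarithmic integral. The passage to a limit of translates in the next proof follows an idea of Beurling \cite{Be}.

\begin{lemma}\label{long}
Let $0<\tau<T_0/2\pi$ and $\eps>0$. For every large $R$ there are a window $I$ with $|I|=2R+1$ and a chain $W\subset X_I$ such that $\dim W\ge\tau|I|$ and $\|C|_W\|\le\eps$.
\end{lemma}
\begin{proof}
Choose $\pi\tau<b<a<T_0/2$ and $0<\alpha<\beta<1$ with $\alpha b>\pi\tau$. Let $c$ and $\chi$ be given by Lemma~\ref{cut} with $\delta=a-b$.

\emph{1. The logarithmic integral.} Let $\xi_n$ and $x^n$ be given by Lemma~\ref{loc} with $\eta=1/n$, and put
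$$
F_n(z)=C(z+\xi_n-A)^{-1}x^n=-\ii\int_0^\infty\e^{\ii(z+\xi_n)t}y_{x^n}(-t)\,\dd t,\qquad\im z\ge H .
$$
For $\im z\ge H$ we have $\|(z-A_j)^{-1}\|\le H/|z-j|\le1$. With the decay of $x^n_j$ this gives, uniformly in $n$,
$$
\|F_n(z)\|\le\frac K{1+|\re z|},\qquad\|F'_n(z)\|\le K .
$$
Since $T_0<\infty$, inequality \eqref{obs} and Plancherel's theorem show that the norm of $F_n$ in $L_2$ of the line $\im z=H+1$ is at least $1/K$. So there is a point on this line with $|\re z|\le K$ at which $\|F_n(z)\|\ge1/K$. The function $\ln\|F_n\|$ is subharmonic and uniformly bounded above. The Poisson inequality at that point yields
$$
\int_\Rset\frac{\ln^-\|F_n(s+\ii H)\|}{1+s^2}\,\dd s\le K,\qquad\text{where }\ln^-t=\max\{-\ln t,0\}.
$$

Passing to a subsequence, we may assume that $\|F_n(s+\ii H)\|$ converges locally uniformly to a function $\rho(s)$. By Fatou's lemma $\ln^-\rho(s)/(1+s^2)$ is integrable, and hence $\int_{-R}^R\ln^-\rho=o(R^2)$. Consequently the set
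$$
E_R=\{s\in[-R,R]:\ \rho(s)\le\e^{-cR/2}\}
$$
has measure $o(R)$.

\emph{2. The choice of nodes.} Fix a large $R$. Averaging over translates, we find a real progression with difference $\pi/b$ which has
$$
m\ge\frac b\pi\,(2\alpha R-|E_R|)\ge\tau(2R+1)
$$
points $s_1,\dots,s_m$ in $[-\alpha R,\alpha R]\setminus E_R$. Put $z_p=s_p+\ii H$. Now take $n$ so large that $x=x^n$ and $F=F_n$ satisfy
\begin{equation}\label{nodes}
\|y_x\|_{L_2(-a,a)}\le\e^{-cR},\qquad\|F(z_p)\|\ge\e^{-cR/2},\quad p=1,\dots,m .
\end{equation}
Replacing $A$ by $A-\xi_n$ and renumbering the blocks preserves \eqref{hyp} and the chains. So we may assume $\xi_n=0$, and we put $I=\{-R,\dots,R\}$.

\emph{3. The chain.} Consider the functions
$$
f(z)=\chi(z)\sum_{p=1}^m\gamma_pS(z-z_p),\qquad\gamma_p\in\Cset,
$$
and let $w_f$ be the component of $f(A)x$ in $X_I$. By \eqref{span}, the $w_f$ are exactly the vectors $P(A)w_0$ with $\deg P<m$, where $w_0$ is the component of $(\chi h)(A)x$ in $X_I$.

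Normalize $f$ by $\max_p|\gamma_p|=|\gamma_q|=1$. Then $|f(z_q)|=|\chi(z_q)|\ge1/2$, and $|f|\le KR|\chi|$ in $\Pi$. In particular, by \eqref{calc},
\begin{equation}\label{tail}
\sum_{j\notin I}\|f(A_j)x_j\|\le KR\e^{-cR}.
\end{equation}
The functions $f$ and $g(z)=(f(z)-f(z_q))/(z-z_q)$ belong to $PW_a$, and their norms in $L_2(\Rset)$ are at most $KR^4$. By the Paley--Wiener theorem, every $\psi\in PW_a$ satisfies $\|C\psi(A)x\|\le\|\psi\|_{L_2(\Rset)}\|y_x\|_{L_2(-a,a)}$. Hence
\begin{equation}\label{small}
\|Cf(A)x\|+\|Cg(A)x\|\le KR^4\e^{-cR}.
\end{equation}
From \eqref{tail} and \eqref{small} we get $\|Cw_f\|\le KR^4\e^{-cR}$.

On the other hand,
$$
C(z_q-A)^{-1}f(A)x=f(z_q)F(z_q)-Cg(A)x .
$$
Together with \eqref{nodes}, \eqref{tail} and \eqref{small}, this gives
$$
M\sqrt{2R+1}\,\|w_f\|\ge\|C(z_q-A)^{-1}w_f\|\ge\tfrac12\e^{-cR/2}-KR^4\e^{-cR}.
$$
The constants do not depend on $R$, $n$ or $f$. So for large $R$ we have $w_f\ne0$ and $\|Cw_f\|\le\eps\|w_f\|$ whenever $f\ne0$. The vectors $w_f$ therefore form a chain of dimension $m$ with the required property.
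\end{proof}

Lemma~\ref{long} does not say how large $R$ must be. The third step gives an explicit estimate for every $R$.

\begin{proposition}\label{lower}
For $0<\tau\le T_0/2\pi$, $R\ge1$ and $0<\eps\le1$,
\begin{equation}\label{low}
\kappa(R,\eps)\ge\tau R-8M(1+\tau)^{3/2}\sqrt{R\ln(4MR/\eps)} .
\end{equation}
\end{proposition}
\begin{proof}
By continuity we may assume $\tau<T_0/2\pi$. Put
$$
\sigma=\sqrt{R\ln(4MR/\eps)},\qquad L=R-\sigma-4M-2M\sqrt{2(\tau R+1)} .
$$
Since $\sigma>\sqrt R\ge1$, the right-hand side of \eqref{low} is at most $\tau L-\sigma-1$. We prove that $\kappa(R,\eps)\ge\tau L-\sigma-1$, and we may assume that this number is positive. Put $m=\lceil\tau L\rceil$ and $l=\lceil\sigma\rceil$, so that $2\le l<m\le\tau R+1$.

Fix $\tau'\in(\tau,T_0/2\pi)$. Lemma~\ref{long} gives an arbitrarily long window $I'$ and a chain $W\subset X_{I'}$, generated by a vector $w$, with $m'=\dim W\ge\tau'|I'|$ and $\|C|_W\|\le\eps/4$. Let $J=P_WA|_W$. Then
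\begin{equation}\label{JA}
P(J)w=P(A)w\qquad\text{for }\deg P<m' .
\end{equation}
The eigenvalues of $J$ lie in the numerical range of $A_{I'}$. So their imaginary parts lie in $[-M,M]$, and their real parts lie in an interval of length $|I'|+2M$. If $I'$ is long enough, some interval $[\xi-L/2,\xi+L/2]$ contains the real parts of at least $m$ of them, counted with multiplicity.

Write the characteristic polynomial of $J$ as $q_1q_2$, where the zeros of $q_1$ are $m$ such eigenvalues. The subspace
$$
W_1=\{P(J)q_2(J)w:\ \deg P<m\}
$$
has dimension $m$, is invariant under $J$, and is annihilated by $q_1(J)$. The operator $J_1=J|_{W_1}$ is a compression of $A$, so $\|(J_1-J_1^*)/2\|\le M$. In a Schur basis the strictly triangular part of $J_1$ therefore has Hilbert--Schmidt norm at most $M\sqrt{2m}$. It follows that
$$
\|J_1-\xi\|\le L/2+M+M\sqrt{2m}\le R/2-M-\sigma/2 .
$$

Let $W_2=\{P(A)q_2(A)w:\deg P<m-l\}$, and let $I$ consist of the $R$ integers in $[\xi-R/2,\xi+R/2)$. For a unit vector $u\in W_2$, equality \eqref{JA} gives $(A-\xi)^lu=(J_1-\xi)^lu$. Hence
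$$
\sum_{j\notin I}\|u_j\|\le\sum_{j\notin I}\Big(\frac{R/2-M-\sigma/2}{|j-\xi|-M}\Big)^l\le R\Big(1-\frac\sigma R\Big)^l\le R\e^{-\sigma^2/R}=\frac\eps{4M}.
$$
The component $u_I$ of $u$ in $X_I$ thus satisfies $\|u_I\|\ge3/4$ and $\|Cu_I\|\le\eps/2$. The projector onto $X_I$ commutes with $A$. So the image of $W_2$ in $X_I$ is a chain of dimension $m-l\ge\tau L-\sigma-1$ on which $C$ has norm at most $\eps$. It remains to apply \eqref{chain}.
\end{proof}

\section{Formulas for the critical time}
Propositions~\ref{upper} and~\ref{lower} give the main result. When $T_0=0$, only the first of them is needed.

\begin{theorem}\label{T1}
Let the system satisfy \eqref{hyp} and be exactly observable in some finite time. Let $\eps_R>0$ be such that $\eps_R\to0$ and $R^{-1}\ln\eps_R\to0$. Then
$$
T_0=2\pi\lim_{R\to\infty}\frac{\kappa(R,\eps_R)}R .
$$
Moreover, if \eqref{low} fails for a single choice of $\tau>0$, $R\ge1$ and $\eps\in(0,1]$, then $T_0<2\pi\tau$.
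\end{theorem}

For the moment problem the indices can be expressed through polynomial interpolation. The next lemma is classical; compare \cite{ABKW}.

\begin{lemma}\label{poly}
Let $\lambda_1,\dots,\lambda_N$ be distinct numbers and $E_1,\dots,E_N$ subspaces of $\Cset^r$. On $\bigoplus E_k$ put $A(w_k)=(\lambda_kw_k)$ and $C(w_k)=\sum w_k$. Then $\nu(A,C)=N-d$, where $d$ is the least degree of a nonzero polynomial $P:\Cset\to\Cset^r$ with $P(\lambda_k)\in E_k$ for all $k$.
\end{lemma}
\begin{proof}
Clearly $d\le N$. The equality
$$
\sum_k\frac{w_k}{z-\lambda_k}=\frac{P(z)}{\prod_k(z-\lambda_k)}
$$
identifies $\bigoplus E_k$ with the space of polynomials of degree less than $N$ such that $P(\lambda_k)\in E_k$. Expansion at infinity shows that $\sum_k\lambda_k^lw_k=0$ for all $l<m$ if and only if $\deg P<N-m$.
\end{proof}

We return to \eqref{mp}. We write $\lambda_k\in I$ when the integer part of $\re\lambda_k$ belongs to the window $I$, and we denote the number of such $k$ by $N(I)$. The uniform densities are
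$$
D^+=\lim_{R\to\infty}\sup_{|I|=R}\frac{N(I)}R,\qquad D^-=\lim_{R\to\infty}\inf_{|I|=R}\frac{N(I)}R .
$$
For $|I|=R\ge2$, let $d(I)$ be the least degree of a nonzero polynomial $P:\Cset\to\Cset^r$ such that
\begin{equation}\label{par}
\dist\big(P(\lambda_k),\Cset v_k\big)\le R^{-1}\|P(\lambda_k)\|\qquad\text{for all }\lambda_k\in I .
\end{equation}

\begin{theorem}\label{T2}
Let the frequencies in \eqref{mp} be distinct and let $T_0<\infty$; both conditions hold if the frequencies are separated. Then $T_0$ is given by \eqref{main}.
\end{theorem}
\begin{proof}
Condition \eqref{par} says that $P(\lambda_k)\in\Cset v'_k$ for some $v'_k$ with $\|v'_k-v_k\|\le1/R$. By Lemma~\ref{poly}, $N(I)-d(I)$ is the largest index produced by such vectors $v'_k$. The dimensions of the blocks $X_j$ are bounded, so
$$
\kappa(R,1/R)\le\sup_{|I|=R}\big(N(I)-d(I)\big)\le\kappa(R,K/R).
$$
Now apply Theorem~\ref{T1}.
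\end{proof}

Counting coefficients gives $0\le d(I)\le(1-1/r)N(I)$. Thus Theorem~\ref{T2} contains both inequalities \eqref{bkm}.

There is a second critical time, which concerns stable uniqueness. Let $T_*$ be the supremum of those $T$ for which the moments \eqref{mp} satisfy $\sum|s_k|^2\ge\gamma\|u\|^2$ for some $\gamma>0$ and all $u$. This inequality says that the vector exponentials form a frame in $L_2(0,T;\Cset^r)$. If there is no such $T$, put $T_*=0$. Let $d_*(I)$ be the least degree of a nonzero polynomial $P:\Cset\to\Cset^r$ such that
$$
|\langle P(\lambda_k),v_k\rangle|\le|I|^{-1}\|P(\lambda_k)\|\qquad\text{for all }\lambda_k\in I .
$$

\begin{theorem}\label{T3}
If the frequencies are real and separated, then
$$
T_*=2\pi\lim_{R\to\infty}\ \inf_{|I|=R}\frac{d_*(I)}R .
$$
\end{theorem}
\begin{proof}
We apply Theorem~\ref{T1} to a complementary system, using the standard duality between frames and Riesz sequences.

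\emph{1. A larger set of frequencies.} Choose $b$ so that the gaps between the $\lambda_k$ are at least $5\pi/b$. Let $p_k$ be a point of $(\pi/b)\Zset$ nearest to $\lambda_k$. Put $q_k=p_k+2\pi/b$, $q'_k=q_k+p_k-\lambda_k$ and
$$
G(z)=\sin bz\,\prod_k\frac{(z-\lambda_k)(z-q'_k)}{(z-p_k)(z-q_k)} .
$$
The $k$-th factor equals $1+c_k/((z-p_k)(z-q_k))$ with bounded constants $c_k$. Hence $G$ is an entire function of exponential type, and $|G(z)|\asymp\e^{b|\im z|}$ for $|\im z|\ge1$. Its zeros are simple and form a separated real set $\Lambda'$, which strictly contains $\{\lambda_k\}$ and has $N'(I)=b|I|/\pi+O(1)$ points in a window $I$.

By the theorems of Levin and Golovin \cite[Lectures 22, 23]{Le}, such a function has the following properties. The family $\{\e^{\ii\lambda t}\}_{\lambda\in\Lambda'}$ is a Riesz basis of $L_2(-b,b)$, and $|G'(\lambda)|\asymp1$ on $\Lambda'$. The formulas
$$
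w_\lambda=\frac{F(\lambda)}{G'(\lambda)},\qquad\frac{F(z)}{G(z)}=\sum_{\lambda\in\Lambda'}\frac{w_\lambda}{z-\lambda}
$$
define an isomorphism between $(PW_b)^r$ and $\ell_2(\Lambda';\Cset^r)$.

\emph{2. Duality.} Let $0<a<b$. The map $w\mapsto y(t)=\sum w_\lambda\e^{\ii\lambda t}$ takes $\ell_2(\Lambda';\Cset^r)$ onto $L_2(a-b,b-a;\Cset^r)$. So the norm of $y$ in the latter space is comparable to $\dist(w,\mathcal N_a)$, where $\mathcal N_a$ is the kernel of this map. In the two half-planes, $F/G$ is a constant multiple of the Fourier--Laplace transform of the restriction of $y$ to one of the two half-axes. By the Paley--Wiener theorem, $w\in\mathcal N_a$ if and only if $F/G=O(\e^{-(b-a)|\im z|})$ for $|\im z|\ge1$, that is, $F\in(PW_a)^r$.

Put $E_{\lambda_k}=v_k^\perp$, put $E_\lambda=\Cset^r$ for the other $\lambda\in\Lambda'$, and let $X'=\bigoplus E_\lambda$. The frame inequality for $T=2a$ reads
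$$
\sum_k|\langle F(\lambda_k),v_k\rangle|^2\ge\gamma\|F\|^2,\qquad F\in(PW_a)^r .
$$
It says that $\dist(w,X')\ge\gamma'\|w\|$ on $\mathcal N_a$, that is, the angle between $\mathcal N_a$ and $X'$ is positive. This is equivalent to $\dist(w,\mathcal N_a)\ge\gamma''\|w\|$ on $X'$. The last inequality is exact observability in time $2(b-a)$ of the system $A(w_\lambda)=(\lambda w_\lambda)$, $C(w_\lambda)=\sum w_\lambda$ on $X'$.

This system satisfies \eqref{hyp}, and its critical time $T'_0$ is at most $2b$. Also $T_*\le2b$, because for $\mu\in\Lambda'\setminus\{\lambda_k\}$ the function $G(z)/(z-\mu)\in PW_b$ vanishes at all $\lambda_k$. Hence $T_*=2b-T'_0$.

\emph{3. The indices.} Perturb the inclusions $E_\lambda\to\Cset^r$ by at most $\eps\le1/2$. They remain injective, and each vector $p$ in the new image of $E_{\lambda_k}$ satisfies $|\langle p,v_k\rangle|\le2\eps\|p\|$. Conversely, each $p$ with $|\langle p,v_k\rangle|\le\eps\|p\|$ lies in the image of $E_{\lambda_k}$ after a rank one perturbation of norm at most $2\eps$. By Lemma~\ref{poly}, the indices $\kappa'$ of the complementary system therefore satisfy, for large $R$,
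$$
\kappa'\big(R,1/(2R)\big)\le\sup_{|I|=R}\big(N'(I)-d_*(I)\big)\le\kappa'(R,K/R).
$$
By Theorem~\ref{T1} the middle term is $T'_0R/2\pi+o(R)$. Since $N'(I)=bR/\pi+O(1)$, we obtain $\inf_{|I|=R}d_*(I)=(2b-T'_0)R/2\pi+o(R)$.
\end{proof}

\section{Conditions for solvability}
By Theorems~\ref{T2} and~\ref{T3}, estimates of degrees of polynomials become estimates of critical times. We give three applications. In the first, $\theta_k=\arccos|\langle v_k,v_{k+1}\rangle|$ is the angle between the lines $\Cset v_k$ and $\Cset v_{k+1}$.

\begin{theorem}\label{T4}
Let $\{\lambda_k\}_{k\in\Zset}$ be an increasing separated sequence of real numbers. Then
\begin{equation}\label{ang}
T_0\le\lim_{R\to\infty}\ \sup_{|I|=R}\ \frac2R\sum_{\lambda_k\in I}(\pi-\theta_k).
\end{equation}
If $r=2$, then also
\begin{equation}\label{ang2}
T_*\ge\lim_{R\to\infty}\ \inf_{|I|=R}\ \frac2R\sum_{\lambda_k\in I}\theta_k .
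\end{equation}
Both are equalities for $v_k=(\cos\omega\lambda_k,\sin\omega\lambda_k)$, provided that $0\le\omega(\lambda_{k+1}-\lambda_k)\le\pi/2$ for all $k$. In that case $T_0=2\pi D^+-2\omega$ and $T_*=2\omega$.
\end{theorem}
\begin{proof}
The limits exist by subadditivity and superadditivity. We use the Buffon--Crofton argument, which bounds the length of a rational curve in \cite{WT}.

Let $P$ be a polynomial of degree $d(I)$ satisfying \eqref{par}, and suppose that it vanishes at $n$ of the points $\lambda_k\in I$. Dividing by the corresponding linear factors, we get a polynomial $Q$ of degree $d(I)-n$. At each remaining point, $Q(\lambda_k)$ spans a line making an angle at most $\arcsin(1/R)$ with $\Cset v_k$.

Let $g$ be uniformly distributed on the unit sphere of $\Cset^r=\Rset^{2r}$. Suppose that $\lambda_k$ and $\lambda_{k+1}$ both remain. The probability that the real polynomial $\re\langle Q(s),g\rangle$ has opposite signs at these two points is $1/\pi$ times the Euclidean angle between $Q(\lambda_k)$ and $Q(\lambda_{k+1})$. That angle is at least the angle between the complex lines they span, hence at least $\theta_k-2\arcsin(1/R)$.

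The number of sign changes is at most $\deg Q$. Each of the $n$ removed points belongs to at most two consecutive pairs, and each $\theta_k$ is at most $\pi/2$. Taking the expectation and using $N(I)=O(R)$, we obtain
$$
d(I)-n\ge\frac1\pi\sum_{\lambda_k\in I}\theta_k-n-K .
$$
Now \eqref{ang} follows from Theorem~\ref{T2}. For $r=2$, the number $d_*(I)$ equals $d(I)$ computed for the lines $v_k^\perp$, which make the same angles $\theta_k$. So \eqref{ang2} follows from Theorem~\ref{T3}.

In the example $\theta_k=\omega(\lambda_{k+1}-\lambda_k)$, and the right-hand sides are $2\pi D^+-2\omega$ and $2\omega$. If $f(t)=\sum x_k\e^{\ii\lambda_kt}$, then
$$
2\|y_x(t)\|^2=|f(t+\omega)|^2+|f(t-\omega)|^2 .
$$
So solvability in time $T$ implies solvability of the scalar problem in time $T+2\omega$, whence $T_0+2\omega\ge2\pi D^+$. Finally, for $a>\omega$ and $\psi\in PW_{a-\omega}$, the function $F(z)=\psi(z)(-\sin\omega z,\cos\omega z)$ lies in $(PW_a)^r$ and satisfies $F(\lambda_k)\perp v_k$. Hence $T_*\le2\omega$.
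\end{proof}

\begin{remark}
The perturbations cannot be omitted from Theorems~\ref{T1} and~\ref{T2}. In the example take $\lambda_k=k$ and $0<\omega<\pi/2$, so that $T_0=2\pi-2\omega>\pi$. In suitable coordinates the exact condition $P(k)\in\Cset v_k$ reads $P_1(k)\e^{-\ii\omega k}-P_2(k)\e^{\ii\omega k}=0$. The left-hand side satisfies a linear recurrence of order $2\deg P+2$. So it vanishes at $R$ consecutive integers for a nonzero $P$ only if $\deg P\ge(R-1)/2$. The unperturbed indices are therefore $R/2+O(1)$, and they would give the time $\pi$.
\end{remark}

The second application relates the two critical times.

\begin{theorem}\label{T5}
If the frequencies are real and separated, then
$$
T_0+(r-1)T_*\le2\pi D^+,\qquad(r-1)T_0+T_*\ge2\pi D^- .
$$
In particular, let $D^+=D^-=D$ and $r\ge2$. Then $T_0=2\pi D/r$ if and only if $T_*=2\pi D/r$, and for $r=2$ we always have $T_0+T_*=2\pi D$.
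\end{theorem}
\begin{proof}
Fix a window $I$ of length $R\ge2$ and vectors $v'_k$ with $\|v'_k-v_k\|\le1/R$. Let $\nu'$ be the corresponding index, and let $d'$ be the least degree of a nonzero polynomial with $P(\lambda_k)\perp v'_k$ for $\lambda_k\in I$. As the $v'_k$ vary, the maximum of $\nu'$ is $N(I)-d(I)$ and the minimum of $d'$ is $d_*(I)$.

Let $B$ be the matrix with rows $(v'_k)^*$, and let $\rho_m$ be the rank of $(B,A_IB,\dots,A_I^{m-1}B)$. The differences $\rho_{m+1}-\rho_m$ are nonincreasing and their sum is $N(I)$. They equal $r$ exactly for $m<d'$, and they are positive exactly for $m<\nu'$. Hence
$$
\nu'+(r-1)d'\le N(I)\le(r-1)\nu'+d' .
$$
In the left inequality choose $I$ and $v'_k$ to maximize $\nu'$. In the right one choose them to minimize $d'$. Divide by $R$ and apply Theorems~\ref{T2} and~\ref{T3}.
\end{proof}

Finally we return to the data of neutral type systems. The quadratic closeness used in \cite{SRS} can be replaced by convergence outside a set of density zero, and no exceptional sequences of vectors occur.

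\begin{theorem}\label{T6}
Consider two problems \eqref{mp}, with data $(\lambda_k,v_k)$ and $(\lambda'_k,v'_k)$, each having distinct frequencies and a finite critical time. Suppose that
$$
|\lambda_k-\lambda'_k|+\|v_k-v'_k\|\to0\qquad\text{as }|k|\to\infty,\ k\notin E,
$$
where $\{\lambda_k\}_{k\in E}$ and $\{\lambda'_k\}_{k\in E}$ have upper uniform density at most $\delta$. Then $|T_0-T'_0|\le2\pi\delta$.

In particular, let $\delta=0$, and let the second problem have the data
$$
\ii\lambda'_{k,m}=\ln|\mu_m|+\ii(\Arg\mu_m+2\pi k),\qquad v'_{k,m}=b_m,\qquad k\in\Zset,\ m=1,\dots,n,
$$
with distinct nonzero $\mu_m$. Then $T_0$ is the index $n_1=\nu(A_{-1},B)$ of the pair $A_{-1}=\diag(\mu_1,\dots,\mu_n)$, $B=(b_1,\dots,b_n)$.
\end{theorem}
\begin{proof}
Let $T>T'_0$. By Lemma~\ref{stab}, the first problem becomes solvable in time $T$ after we delete the equations with $k\in E$ and finitely many others. When they are restored, $d(I)$ does not decrease and $N(I)$ grows by at most $\delta|I|+o(|I|)$. So $T_0\le T+2\pi\delta$ by Theorem~\ref{T2}. The first assertion follows by symmetry.

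For the periodic data the outputs have the form $y(t+l)=BA_{-1}^lg(t)$, where $0<t<1$ and $l\in\Zset$. Here $g$ runs over $L_2(0,1;\Cset^n)$, and its norm is equivalent to that of the state. So \eqref{obs} holds for $T=n_1$. It fails for $T<n_1$: take $g\ne0$ supported near $t=1$, with values in $\bigcap_{l<n_1-1}\ker BA_{-1}^l$. Thus $T'_0=n_1$.
\end{proof}

\section{Conclusion}
For systems of the form \eqref{hyp}, and in particular for the moment problems \eqref{mp}, a finite critical time equals $2\pi$ times the density of the controllability indices of spectral windows, maximized over small perturbations. The Beurling--Kahane density and the index of a neutral type system are the scalar and the periodic cases of this formula. The formula does not decide whether the problem is solvable at $T=T_0$ itself, and it does not cover frequencies with unbounded imaginary parts.

\end{document}
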